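# Second-Order Validity of Studentized Sensitivity Analysis under Effect Heterogeneity, and the Price of Improved Standard Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The studentized sensitivity analysis for a matched instrumental variable study uses a reference distribution derived under constant effects. When effects vary, its known justification is only that it converges to the Normal. We show that it delivers much more. With $n$ pairs and bounded outcomes without heavy ties, its Type I error rate is at most $\alpha+\mathcal E/n+o(1/n)$, uniformly over all patterns of effect heterogeneity and hidden bias permitted by the null. The constant $\mathcal E$ is explicit and attained. Under hidden bias the Normal approximation instead over-rejects by order $n^{-1/2}$. The gain arises because heterogeneity which distorts the reference distribution also inflates the conventional standard error. Standard errors that exploit effect modification remove this protection, and under hidden bias they restore an excess of order $n^{-1/2}$. Giving weight $\omega$ to the unadjusted variance estimator yields a worst-case excess of order $1/(\sqrt n+n\omega)$, up to an additive $O(\log n/n)$. The choice $\omega=1/\log n$ keeps the entire first-order gain in power with an excess of $O(\log n/n)$.

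## 1. Introduction

### 1.1 Hidden bias and heterogeneous effects in a study of emergency surgery

Fogarty, Lee, Kelz and Keele (2021), hereafter FLKK, compare operative and non-operative care within matched pairs, taking a surgeon's tendency to operate as an instrument. The instrument was not randomized, and surgery is unlikely to affect all patients alike. Their sensitivity analysis answers both concerns by comparing a studentized statistic with a distribution generated by biased sign changes, following Fogarty (2020). They also shrink the standard error using observed effect modifiers, either by regression (Fogarty 2018) or by pairing the pairs (Abadie and Imbens 2008).

Two questions arise. Once effects vary, is the sign-change distribution any better than the Normal distribution it approaches? And is the conservativeness removed by the improved standard errors pure waste? We show that the first answer is yes and the second is no, for the same reason.

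### 1.2 Error rates under the weak null and the role of conservativeness

Studentized randomization tests are known to have size at most $\alpha+o(1)$ under weak null hypotheses (Chung and Romano 2013; Fogarty 2020; Wu and Ding 2021; Cohen and Fogarty 2022). Berry–Esseen bounds for design-based estimators have order $n^{-1/2}$ (Shi and Ding 2022). Imbens and Menzel (2021) and Yu, Zhu and Liu (2024) obtain higher-order accuracy for the causal bootstrap, but only when the potential outcomes are comonotone or nearly so. That assumption eliminates first-order conservativeness. Sudijono, Dobriban and Tchetgen Tchetgen (2026) prove finite-sample validity under the weak null in paired randomized experiments with binary outcomes. They show that it can fail for other outcomes and pose the bounded case as a problem. We know of no second-order bound for a randomization test that holds across the finite-population weak null, with or without hidden bias.

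We give such a bound, with the best constant. The mechanism is simple. Let $h$ be the root mean square size of the effect heterogeneity. The reference distribution misjudges the skewness of the statistic by $O(h/\sqrt n)$. Meanwhile the conventional standard error is too large by a relative amount of order $h^2$. The net error is at most $Ch/\sqrt n-ch^2$, which is $O(1/n)$ whatever the value of $h$. An improved standard error can remove the second term while leaving the first.

Section 3 treats the conventional standard error and Section 4 the improved ones. Proofs are in the appendices.

## 2. A paired encouragement design and its studentized tests

### 2.1 Notation and the model for biased encouragements

Individual $j=1,2$ in pair $i=1,\dots,n$ has encouragement $Z_{ij}$, with $Z_{i1}+Z_{i2}=1$. The potential outcomes $y_{ij}(\cdot)$ and potential exposures $d_{ij}(\cdot)$ are fixed, with observed values $Y_{ij}$ and $D_{ij}$. To test that the effect ratio
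$$\lambda=\frac{\sum_{ij}\{y_{ij}(1)-y_{ij}(0)\}}{\sum_{ij}\{d_{ij}(1)-d_{ij}(0)\}}$$
equals $\lambda_0$, form
$$\zeta_i=(Z_{i1}-Z_{i2})\{Y_{i1}-Y_{i2}-\lambda_0(D_{i1}-D_{i2})\}.$$
The two possible assignments give $\zeta_i$ two possible values, $a_i\ge b_i$. The weak null $\lambda=\lambda_0$ says that $\sum_i(a_i+b_i)=0$. We allow the larger null
$$\sum_i(a_i+b_i)\le0.\tag{1}$$
The proportional dose model, the analogue of a constant effect, gives $a_i=-b_i$ for every $i$. Every array $(a_i,b_i)$ can occur: take $d_{ij}(0)=y_{ij}(0)=0$, $d_{ij}(1)=1$, $y_{i1}(1)=a_i+\lambda_0$ and $y_{i2}(1)=b_i+\lambda_0$.

Fix $\Gamma\ge1$ and put $\theta=\Gamma/(1+\Gamma)$. Under the model of Rosenbaum (1987) the pairs are independent, and $\zeta_i$ takes the value $a_i$ with an unknown probability $\pi_i\in[1-\theta,\theta]$. We call $(a_i,b_i,\pi_i)_{i\le n}$ a *population*.

### 2.2 Standard errors and the reference distribution

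Let $\psi(x)=x^+-\Gamma x^-$ and $L_i=\psi(\zeta_i)$. Up to a positive constant, this is FLKK's $L_{\Gamma i}$. Given a fixed matrix $Q$ with hat matrix $H=(h_{ij})$, let $A_Q$ have entries
$$(A_Q)_{ij}=\frac{1\{i=j\}-h_{ij}}{\sqrt{(1-h_{ii})(1-h_{jj})}}.$$
For $0\le\omega\le1$ define
$$A=(1-\omega)A_Q+\omega I,\qquad \hat V=L^TAL,\qquad T=\hat V^{-1/2}\sum_iL_i,$$
with $T=0$ if $\hat V=0$.

Let $T^*$ be the same statistic computed from $|\zeta_i|\xi_i$. Here the $\xi_i$ are independent, equal to $1$ with probability $\theta$ and to $-\Gamma$ otherwise. Fix $0<\alpha<1/2$, let $\hat c$ be the $1-\alpha$ quantile of $T^*$ given the data, and set
$$\varphi_\omega=1\{T\ge\hat c\}.$$

The test $\varphi_0$ is FLKK's test with the improved standard error. The test $\varphi_1$ is their test with the conventional one, because at $\omega=1$ the usual $t$ statistic is the increasing function $T\{(n-1)/(n-T^2)\}^{1/2}$ of $T$.

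Write $\phi$ and $\bar\Phi$ for the standard Normal density and upper tail, and $z=\bar\Phi^{-1}(\alpha)>0$.

### 2.3 Regularity conditions

Define
$$q_i=\frac{\psi(a_i)-\psi(b_i)}{1+\Gamma},\qquad \mu_i=E(L_i).$$
Under proportional doses, $q_i=|\zeta_i|$. In general $q_i$ measures the noise in pair $i$, while the $\mu_i$ carry the heterogeneity.

**Condition 1.** $|a_i|,|b_i|\le M$ for all $i$.

**Condition 2.** No interval of length $n^{-2/3}$ contains more than $Kn^{1/3}$ of the $a_i$, of the $b_i$, or of the $q_i$.

**Condition 3** (used only if $\omega<1$). Either $\max_ih_{ii}\le K/n$, or $Q$ consists of the membership indicators of $n/2$ pairs of pairs.

Condition 2 is the finite-population counterpart of a bounded density. Let $\mathcal P_n(M,K)$ be the set of populations satisfying (1) and Conditions 1 and 2. Throughout, $n$ is large. The positive constants $c,C$ and all $O(\cdot)$ and $o(\cdot)$ bounds depend only on $(\alpha,\Gamma,M,K)$, and so are uniform over populations.

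## 3. The conventional standard error

### 3.1 A sharp bound on the error rate

Let $m_k=n^{-1}\sum_iq_i^k$, and put
$$g_i=z^2q_i^2+\frac{(\Gamma-1)^2(2z^2+1)}{2\Gamma}\Big(q_i^2-\frac{m_3}{m_2}q_i\Big),\qquad 
\mathcal E(q)=\frac{\phi(z)}{2z\,m_2^2}\cdot\frac1n\sum_i(g_i-\bar g)^2 .$$
Under Conditions 1 and 2, $\mathcal E(q)$ is bounded away from zero and infinity.

**Proposition 1.**

*(i) Uniformly over $\mathcal P_n(M,K)$,*
$$E(\varphi_1)\le\alpha+\mathcal E(q)/n+o(1/n).$$

*(ii) Let $q\in[0,M]^n$ satisfy Condition 2. There is a population in $\mathcal P_n(2M,2K)$ with this $q$ and with $\sum_i(a_i+b_i)=0$ for which*
$$E(\varphi_1)=\alpha+\mathcal E(q)/n+o(1/n).$$

No assumption is made about the strength of the instrument. At $\Gamma=1$ the proposition concerns the ordinary sign-flip test in a paired experiment, and the constant reduces to
$$\mathcal E(q)=\tfrac12z^3\phi(z)\,(m_4/m_2^2-1).$$

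The proof identifies the least favorable heterogeneity. It has $\pi_i=\theta$ and $\mu_i$ close to
$$\mu_i^\dagger=-\frac{\sqrt\Gamma\,(g_i-\bar g)}{z\sqrt{nm_2}}.\tag{2}$$
Thus the dangerous effects vary only on the scale $n^{-1/2}$. At $\Gamma=1$ they are smallest in the noisiest pairs.

The excess can be removed without knowing $M$ or $K$. Write $\mathcal E(|\zeta|)$ for the constant computed with $|\zeta_i|$ in place of $q_i$.

**Corollary 1.** *Fix $\epsilon>0$, and run $\varphi_1$ at the level $\alpha-\{\mathcal E(|\zeta|)+\epsilon\}/n$. For all $n\ge n_0(\alpha,\Gamma,M,K,\epsilon)$, the rejection probability is at most $\alpha$ throughout $\mathcal P_n(M,K)$.*

### 3.2 Comparison with the Normal reference distribution

FLKK note that $\hat c$ may be replaced by $z$ in large samples. This replacement costs an order of accuracy. Put $\rho(q)=m_3/m_2^{3/2}\ge1$.

**Proposition 2.** *Under Conditions 1 and 2, suppose $a_i=-b_i$ and $\pi_i=\theta$ for all $i$. The test that compares the conventional $t$ statistic with $z$ rejects with probability*
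$$\alpha+\frac{(\Gamma-1)(2z^2+1)\phi(z)\rho(q)}{6\sqrt{\Gamma n}}+O\Big(\frac{\log n}{n}\Big).$$

This is the familiar skewness term for a studentized mean (Hall 1992). Table 1 compares the two leading terms. The middle rows use the sensitivity values for length of stay in FLKK's Table 3.

**Table 1.** Leading term of the excess over $\alpha=0.05$ when the $q_i$ are evenly spread over $[0,1]$. Entries are evaluations of the formulas above.

| $\Gamma$ | Sign changes, worst heterogeneity | Normal reference, constant effects |
|---|---|---|
| 1 | $0.18/n$ | $0$ |
| 1.64 | $0.22/n$ | $0.072/\sqrt n$ |
| 2.36 | $0.30/n$ | $0.127/\sqrt n$ |
| 4 | $0.63/n$ | $0.215/\sqrt n$ |

### 3.3 Nearly tied outcomes

Some restriction like Condition 2 is necessary, because minute effects can break ties in favor of rejection.

**Proposition 3.** *Let $\Gamma=1$. For infinitely many $n$ there is a population with $|a_i|,|b_i|\le2$ and $\sum_i(a_i+b_i)=0$ for which $E(\varphi_1)\ge\alpha+\phi(z)/(2\sqrt n)$.*

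**Remark 1.** The analyst can enforce Condition 2 by adding independent uniform noise of fixed width to each observed outcome. This amounts to adding the same number to both of an individual's potential outcomes, so the null and the sensitivity model are unchanged. Each of $a_i$, $b_i$ and $q_i$ then has a bounded density, independently across pairs. By Chernoff's bound, Condition 2 holds for a suitable $K$ with probability $1-O(n^{-2})$. The jittered test therefore has size at most $\alpha+O(1/n)$ for *all* bounded populations satisfying (1), including those with integer outcomes.

## 4. The price of improved standard errors

### 4.1 Exploiting effect modification under hidden bias

The variance estimator $\hat V$ has bias $\mu^TA\mu$. With $\omega=0$, this bias can vanish when $Q$ explains the heterogeneity. The error in the reference distribution does not vanish with it.

**Proposition 4.** *Suppose Condition 3 holds.*

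*(i) Uniformly over $\mathcal P_n(M,K)$ and $0\le\omega\le1$,*
$$E(\varphi_\omega)\le\alpha+\frac{C}{\sqrt n+n\omega}+\frac{C\log n}{n}.$$
*If $\Gamma=1$, the middle term can be omitted.*

*(ii) Let $\Gamma>1$ and let $n$ be a multiple of four. For each $\omega$ there is a population in $\mathcal P_n(4,2)$, with $\sum_i(a_i+b_i)=0$ and one binary covariate, for which*
$$E(\varphi_\omega)\ge\alpha+\frac{c}{\sqrt n+n\omega}-\frac{C\log n}{n}.$$
*This holds both for regression on the covariate and for pairs of pairs matched exactly on it.*

*(iii) If $\omega_n\to0$, then $E(\varphi_{\omega_n})-E(\varphi_0)\to0$ along every sequence of populations satisfying Conditions 1 and 2, whether or not (1) holds.*

At $\omega=0$, part (ii) shows that the improved test over-rejects by order $n^{-1/2}$. The example has two subgroups that differ in both noise and effect, as FLKK's septic and non-septic patients do. The loss needs both hidden bias and the improved standard error. Without either one, the excess is $O(\log n/n)$.

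### 4.2 Retaining a little conservativeness

Parts (i) and (iii) suggest taking $\omega=1/\log n$. The resulting test has the same limiting power as FLKK's improved test, and its size is at most $\alpha+O(\log n/n)$. The only change to their algorithm is to mix two variance estimators, both in the observed statistic and in each draw from the reference distribution.

## 5. Summary

Biased sign changes improve on the Normal approximation by an order of magnitude under the weak null, even though they are derived from a constant-effects model that may be false. The improvement depends on the conservativeness of the conventional standard error. Removing all of the explainable conservativeness forfeits it under hidden bias, while keeping a vanishing fraction preserves it up to a logarithm.

The results assume bounded outcomes, and we have not computed the threshold $n_0$ in Corollary 1. We do not know whether the logarithmic term in Proposition 4 is necessary, and we make no claim of finite-sample exactness for $\omega<1$.

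## Appendix A. Preliminaries

### A.1 Distance from the proportional dose model

Put $e_i=L_i-\mu_i$, $\sigma_i^2=E(e_i^2)$, and
$$V=\sum_i\sigma_i^2,\qquad \gamma=V^{-3/2}\sum_iE(e_i^3),\qquad S=-\sum_i\mu_i,\qquad U=\sum_i\mu_i^2,$$
$$W=\mu^TA\mu,\qquad R=\sum_i(A\mu)_i\sigma_i^2,\qquad d=W/n+|S|/\sqrt n .$$
Condition 2 forces half of the $q_i$ to exceed some $c>0$. Hence $m_2\ge c$, $V\asymp n$ and $\gamma=O(n^{-1/2})$. The phrase *with high probability* means with probability $1-O(n^{-2})$.

Let $\bar\mu_i=\theta\psi(a_i)+(1-\theta)\psi(b_i)$ and $s_i=\theta(a_i+b_i)-\mu_i$.

**Lemma 1.** *Under Condition 1 and (1):*

*(a) $s_i\ge\bar\mu_i-\mu_i=(\theta-\pi_i)(1+\Gamma)q_i\ge0$ and $\sum_is_i\le S$.*

*(b) $|a_i-q_i|$ and $|b_i+q_i|$ are at most $|\bar\mu_i|\le|\mu_i|+s_i$. Also $\sum_i\bar\mu_i^2=O(U+S)$.*

*(c) $\sigma_i^2=\Gamma q_i^2+O(s_i)$ and $E(e_i^3)=-\Gamma(\Gamma-1)q_i^3+O(s_i)$.*

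*(d) For $k=2,3$, $\;E|\zeta_i|^k=q_i^k+k(1-1/\Gamma)q_i^{k-1}\mu_i+O(\mu_i^2+s_i)$.*

*Proof.* Direct calculation gives
$$\theta(a_i+b_i)-\bar\mu_i=\theta(\Gamma-1)a_i^-+(2\theta-1)b_i^+\ge0,$$
and (a) follows. This is the expectation bound of Fogarty (2020), with its slack retained. Next,
$$\psi(a_i)=q_i+\bar\mu_i,\qquad\psi(b_i)=-\Gamma q_i+\bar\mu_i.\tag{3}$$
Since $\psi^{-1}$ is 1-Lipschitz and the $s_i$ are bounded, (b) follows. Part (c) follows from (a) and the moments of a two-point variable with gap $(1+\Gamma)q_i$.

For (d), replacing $\pi_i$ by $\theta$ changes the expectation by $O(s_i)$. If $a_i\ge0\ge b_i$, then $|a_i|=q_i+\bar\mu_i$ and $|b_i|=q_i-\bar\mu_i/\Gamma$. Expand the powers and use $\theta-(1-\theta)/\Gamma=1-1/\Gamma$. In every other case (3) gives $q_i\le|\bar\mu_i|$, so all the terms are $O(\bar\mu_i^2+s_i)$. ∎

### A.2 An Edgeworth expansion

Spread conditions on the weights of a Bernoulli sum go back to Albers, Bickel and van Zwet (1976). The conditioning argument below is standard for quadratic statistics (Bickel, Götze and van Zwet 1986). We prove the uniform version that we need. Let $He_k$ denote the Hermite polynomials. In this appendix $X$ and $Y$ are generic variables.

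**Lemma 2.** *Let $(X_j,Y_j)$ be at most $n$ independent, centered vectors bounded by $C$. Put $X=n^{-1/2}\sum X_j$ and $Y=n^{-1/2}\sum Y_j$, and suppose $\operatorname{var}(X)=1$. Let $1\le\Lambda\le\sqrt n\log n$. Suppose that for each $0<|u|\le\Lambda$, at least $cn$ indices satisfy*
$$|Ee^{iuX_j}|\le1-c\min(u^2,1).\tag{4}$$
*Let $k_r$ be $n^{-1}$ times the sum of the $r$th cumulants of the $X_j$. Then, uniformly in $x$,*
$$\operatorname{pr}(X+Y^2/n\ge x)=\bar\Phi(x)+\phi(x)\Big\{\frac{k_3He_2(x)}{6\sqrt n}+\frac{p_0(x)}n\Big\}+O\Big(n^{-5/4}+\frac1{\Lambda\sqrt n}\Big),$$
*where $p_0=k_4He_3/24+k_3^2He_5/72+E(Y^2)+\{E(XY)\}^2He_2$.*

*Proof.* Let $f$ be the characteristic function of $X+Y^2/n$. The approximation has Fourier–Stieltjes transform
$$f_0(v)=e^{-v^2/2}\Big[1+\frac{k_3(iv)^3}{6\sqrt n}+\frac{k_4(iv)^4}{24n}+\frac{k_3^2(iv)^6}{72n}+\frac{iv}{n}\big\{EY^2-v^2(EXY)^2\big\}\Big].$$
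By Esseen's smoothing inequality (Feller 1971, §XVI.3), the error is at most
$$C\int_{|v|\le\Lambda\sqrt n}\frac{|f(v)-f_0(v)|}{|v|}\,dv+\frac{C}{\Lambda\sqrt n}.$$

*Low frequencies, $|v|\le\log^2n$.* Since $EY^4=O(1)$,
$$f(v)=Ee^{ivX}+(iv/n)E(Y^2e^{ivX})+O(v^2/n^2).$$
Expanding $\log Ee^{ivX}$ through fourth cumulants gives the first four terms of $f_0$, with error $O(|v|n^{-3/2}\log^Cn)$. For complex $|w|\le1$,
$$\log Ee^{ivX+iwY}=-\tfrac12\{v^2+2vwEXY+w^2EY^2\}+O(n^{-1/2}\log^6n).$$
Exponentiating and applying Cauchy's estimate to the second derivative at $w=0$ gives
$$E(Y^2e^{ivX})=e^{-v^2/2}\{EY^2-v^2(EXY)^2\}+O(n^{-1/2}\log^6n).$$
This range therefore contributes $O(n^{-5/4})$.

*High frequencies, $\log^2n<|v|\le\Lambda\sqrt n$.* Put $u=v/\sqrt n$ and $\eta=\min(u^2,1)$. Choose a set $J$ of $m=\lceil\eta^{-1}\log^2n\rceil=o(n)$ indices satisfying (4). Write $Y=Y'+Y''$, where $Y''$ is the contribution of $J$.

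We have $E(Y''^4)=O(m^2/n^2)$ and $|v|m/n^2=O(\log^3n/n)$. So replacing $\exp(ivY''^2/n)$ by $1+ivY''^2/n$ changes $f(v)$ by $O(n^{-2}\log^6n)$. By Hoeffding's inequality, the event $|Y'|>\log n$ then contributes at most $n^Ce^{-c\log^2n}$.

Off this event, condition on the variables outside $J$. The remaining phase is $\sum_{j\in J}(uX_j+2uY'Y_j/n)$. Its perturbation terms are $O(|u|\log n/n)=o(\eta)$, so each factor of the conditional characteristic function has modulus at most $1-c\eta/2$. After expanding $Y''^2$ into $m^2$ products, every term retains at least $m-2$ such factors. Their total is at most $n^Ce^{-c\log^2n}$.

Thus $f(v)=O(n^{-3/2})$. The same is true of $f_0(v)$, which completes the proof. ∎

**Lemma 3.** *Assume Conditions 1 and 2. Let each $X_j$ depend on its own block of one or two pairs. Suppose that changing $\zeta_i$ from $b_i$ to $a_i$ changes the variable for its block by $F(q_i)+\varepsilon_i$, where $F(0)=0$ and $c\le F'\le C$. Suppose also that $|\varepsilon_i|=o(1/\Lambda)$ uniformly, outside a fixed set of $o(n)$ indices. Then (4) holds as required in Lemma 2.*

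*Proof.* An interval of length $\ell$ contains at most $K(n\ell+n^{1/3})$ of the $q_i$. Consider the set of $x\in[0,M]$ where $|\sin\{uF(x)/2\}|<c_1\min(|u|,1)$. It consists of $O(1+|u|)$ intervals, each of length $O\{c_1\min(1,1/|u|)\}$. It therefore contains
$$O\{c_1n+(1+\Lambda)n^{1/3}\}$$
of the $q_i$, which is at most $n/4$ for small $c_1$. Hence at least $n/2$ indices satisfy
$$|\sin\{u(F(q_i)+\varepsilon_i)/2\}|\ge\tfrac12c_1\min(|u|,1).$$
Now use $1-|Ee^{iuX_j}|^2=2E\sin^2\{u(X_j-X_j')/2\}$, where $X'_j$ is an independent copy. With probability at least $(1-\theta)^2$, the two copies differ in pair $i$ alone. ∎

### A.3 The statistic and its critical value

**Lemma 4.** *Under Conditions 1–3, if $S=O(\sqrt n)$, then uniformly for $t\in[z/2,2z]$,*
$$\operatorname{pr}(T\ge t)=\bar\Phi\Big\{t\sqrt{1+\frac WV}+\frac S{\sqrt V}+\frac{t^2R}{V^{3/2}}+\frac{\gamma(2t^2+1)}6\Big\}+O\Big(\frac d{\sqrt n}+\frac{\log n}n\Big).$$

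*Proof.* The matrix $A$ is positive semidefinite with unit diagonal. By Condition 3 its absolute row sums are bounded. Thus $E\hat V=V+W\asymp n$, and
$$\hat V-E\hat V=\sum_i\{2(A\mu)_ie_i+e_i^2-\sigma_i^2\}+\sum_{i\ne j}A_{ij}e_ie_j.$$

For pairs of pairs, the whole right side is a sum of independent, bounded, centered block terms. Call this sum $N$.

In the regression case, let $N$ be the first sum. With $\tilde e_i=e_i/\sqrt{1-h_{ii}}$, the second sum equals $-(1-\omega)(\tilde e^TH\tilde e-\sum_ih_{ii}\tilde e_i^2)$. The rank of $H$ is at most $K$. Hoeffding's inequality, applied along an orthonormal basis of its range, shows that this sum is $O(\log n)$ with high probability.

In both cases $N=O(\sqrt{n\log n})$ with high probability, and then
$$\hat V^{1/2}=\sqrt{V+W}+\frac{N}{2\sqrt{V+W}}+O\Big(\frac{\log n}{\sqrt n}\Big).$$
Put $\tilde X=\sum_ie_i-tN/(2\sqrt{V+W})$. Since $\operatorname{cov}(\sum_i e_i,N)=\gamma V^{3/2}+2R$, its variance is
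$$\tau^2=V-\frac{t(\gamma V^{3/2}+2R)}{\sqrt{V+W}}+\frac{t^2\operatorname{var}(N)}{4(V+W)}.\tag{5}$$
Its third cumulant is $\gamma V^{3/2}+O(\sqrt n)$.

Apply Lemmas 2 and 3 to $X=\tilde X/\tau$, with $Y=0$, $F$ linear, $\varepsilon_i=O(n^{-1/2})$ and $\Lambda=\sqrt n/\log n$. This gives
$$\operatorname{pr}(T\ge t)=\bar\Phi(x)+\frac{\gamma(x^2-1)\phi(x)}6+O\Big(\frac{\log n}n\Big),\qquad x=\frac{t\sqrt{V+W}+S}{\tau}.$$
By (5),
$$x=t\sqrt{1+W/V}+S/\sqrt V+t^2\gamma/2+t^2R/V^{3/2}+O(d/\sqrt n+1/n).$$
In particular $x=t+O(d+n^{-1/2})$. Within the stated error, the skewness term therefore amounts to subtracting $\gamma(t^2-1)/6$ from $x$. ∎

Given the data, $T^*$ is distributed as $T$ in the *reference population*, which has $a_i=-b_i=|\zeta_i|$ and $\pi_i=\theta$. For every assignment, this population satisfies Conditions 1 and 2 with $4K$ in place of $K$. It has $\mu=0$, and its value of $\gamma$ is
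$$\gamma^*=-(\Gamma-1)\rho(|\zeta|)/\sqrt{\Gamma n}.$$
Inverting Lemma 4 gives, for every assignment and without using (1),
$$\hat c=z-\gamma^*(2z^2+1)/6+O(\log n/n).\tag{6}$$

**Lemma 5.** *In $\mathcal P_n(M,K)$, every assignment satisfies $\gamma^*-\gamma=O(\sqrt U/n+Sn^{-3/2})$. With high probability,*
$$\gamma^*-\gamma=\delta+O\Big(\frac{U+S+\log n}{n^{3/2}}\Big),\qquad 
\delta=-\frac{3(\Gamma-1)^2}{(\Gamma nm_2)^{3/2}}\sum_i\mu_i\Big(q_i^2-\frac{m_3}{m_2}q_i\Big).$$

*Proof.* Lemma 1(c) gives $\gamma=-(\Gamma-1)\rho(q)/\sqrt{\Gamma n}+O(Sn^{-3/2})$. By Lemma 1(b), for $k=2,3$,
$$n^{-1}\sum_i|\zeta_i|^k-m_k=O\Big(n^{-1}\sum_i|\bar\mu_i|\Big).$$
This proves the first claim. It also shows that the square of this difference is $O\{(U+S)/n\}$.

The range of $|\zeta_i|^k$ is $O(|\bar\mu_i|)$. Hoeffding's inequality and Lemma 1(d) thus give, with high probability,
$$\sum_i|\zeta_i|^k=nm_k+k(1-1/\Gamma)\sum_iq_i^{k-1}\mu_i+O(U+S+\log n).$$
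A first-order Taylor expansion of $\rho=m_3/m_2^{3/2}$ yields the second claim. ∎

### A.4 The basic inequality

For every population in $\mathcal P_n(M,K)$, either $E(\varphi_\omega)\le\alpha$, or else $S=O(\sqrt n)$ and
$$E(\varphi_\omega)\le\alpha-cd+C(\sqrt U+\log n)/n.\tag{7}$$

To prove this, note that $\hat c>0$ by (6), so rejection requires $\sum_iL_i>0$. If $S\ge\sqrt{V/\alpha}$, Chebyshev's inequality gives $E(\varphi_\omega)\le\alpha$.

Otherwise $0\le S=O(\sqrt n)$ and $d=O(1)$. By (6) and Lemma 5, $\hat c$ is always at least the nonrandom number
$$t=z-\gamma(2z^2+1)/6-C(\sqrt U+\log n)/n=z+O(n^{-1/2}).$$
Also $|R|\le C\sqrt n\,\|A\mu\|\le C\sqrt{nW}\le C\sqrt{nU}$. At this $t$, the argument of $\bar\Phi$ in Lemma 4 is at least $z+cd-C(\sqrt U+\log n)/n$. The error term $O(d/\sqrt n)$ is absorbed by $-cd$, which proves (7).

If $\Gamma=1$, then $\gamma=\gamma^*=0$, and the same argument gives (7) with $W$ in place of $U$.

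## Appendix B. Proofs

### B.1 Proposition 1 and Corollary 1

Here $A=I$ and $W=U$. If $d\ge\log^2n/n$, then $\sqrt U/n$ and $\log n/n$ are both at most $d/\log n$. Section A.4 then gives $E(\varphi_1)\le\alpha$. We may therefore assume
$$U\le\log^2n,\qquad 0\le S\le\log^2n/\sqrt n.\tag{8}$$

*Step 1: a second term in the expansion.* Let $N$, $\tilde X$, $\tau$ and $x$ be as in the proof of Lemma 4, so that $N=\sum_i(L_i^2-EL_i^2)$. Put $v=V+U$. With high probability,
$$\hat V^{1/2}=v^{1/2}+\frac N{2v^{1/2}}-\frac{N^2}{8v^{3/2}}+O\Big(\frac{\log^2n}n\Big).$$
Hence $\{T\ge t\}$ then lies between the two events $\{X+Y^2/n\ge x\pm n^{-5/4}\}$, where
$$X=\tilde X/\tau,\qquad Y=N\{tn/(8\tau v^{3/2})\}^{1/2}.$$

By (3), the gap of the $i$th summand of $\tilde X$ is
$$(1+\Gamma)q_i\{1+t(\Gamma-1)q_i/(2\sqrt v)\}+O(|\bar\mu_i|/\sqrt n).$$
By (8) and Lemma 1(b), all but $o(n)$ indices have $|\bar\mu_i|\le n^{-1/4}$. Lemmas 2 and 3 now apply with $\Lambda=\sqrt n\log n$, and the error is $o(1/n)$.

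Put
$$\Delta(t)=\frac{tU}{2V}+\frac S{\sqrt V}+\frac{t^2R}{V^{3/2}}=O\Big(\frac{\log^2n}{n}\Big).$$
From (5),
$$x=t+\frac{t^2\gamma}2+\Delta(t)+\frac{3t^3\gamma^2}8-\frac{t^3\operatorname{var}(N)}{8V^2}+O(n^{-5/4}),$$
$$\frac{k_3}{\sqrt n}=\gamma+\frac{3t\gamma^2}2-\frac{3t\sum_i\operatorname{cov}(e_i^2,L_i^2)}{2V^2}+O(n^{-5/4}).$$
Substitute these into Lemma 2 and apply Taylor's theorem. Uniformly for $t\in[z/2,2z]$,
$$\operatorname{pr}(T\ge t)=\bar\Phi\{t+\gamma(2t^2+1)/6+\Delta(t)+p(t)/n\}+o(1/n).\tag{9}$$
Here $p$ is a polynomial of fixed degree that collects the remaining terms of order $1/n$. Its coefficients are fixed functions of finitely many averages over $i$ of joint cumulants of $(L_i,L_i^2)$. These functions are Lipschitz because $V/n\ge c$.

*Step 2: cancellation.* Let $p_q$ be this polynomial for the population $a_i=-b_i=q_i$, $\pi_i=\theta$. By Lemma 1(a,b) and (8), the averages defining $p$ differ from those defining $p_q$ by $O(\log n/\sqrt n)$. This is true both in the actual population and, for every assignment, in the reference population. So $p$ may be replaced by $p_q$ in both.

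The reference population satisfies (8) and has $\Delta=0$. Applying (9) to it, $\hat c$ is within $o(1/n)$ of the root near $z$ of
$$t+\gamma^*(2t^2+1)/6+p_q(t)/n=z.\tag{10}$$
By Lemma 5, with high probability we may replace $\gamma^*$ in (10) by the nonrandom $\gamma+\delta$. Evaluate (9) at the resulting root, plus or minus $o(1/n)$. The terms in $\gamma$ and $p_q$ cancel. Since the root is $z+O(n^{-1/2})$ and $\delta=O(\log n/n)$,
$$E(\varphi_1)=\alpha-\phi(z)\{\Delta(z)-\delta(2z^2+1)/6\}+o(1/n).$$

*Step 3: completing the square.* Lemma 1(c) gives $V=\Gamma nm_2+O(S)$ and $R=\Gamma\sum_i\mu_iq_i^2+O(S)$. Therefore
$$\Delta(z)-\frac{\delta(2z^2+1)}6=\frac{zU}{2\Gamma nm_2}+\frac S{\sqrt{\Gamma nm_2}}+\frac{\sum_i\mu_ig_i}{\sqrt\Gamma\,(nm_2)^{3/2}}+o(1/n).$$
Because $\sum_i\mu_i=-S=o(1)$, we may replace $g_i$ by $g_i-\bar g$. With $\mu^\dagger$ as in (2),
$$E(\varphi_1)=\alpha+\frac{\mathcal E(q)}n-\phi(z)\Big\{\frac{z\sum_i(\mu_i-\mu_i^\dagger)^2}{2\Gamma nm_2}+\frac S{\sqrt{\Gamma nm_2}}\Big\}+o(1/n).\tag{11}$$
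The term in braces is nonnegative, which proves (i).

*Step 4: attainment.* Let $g(\cdot)$ be the quadratic function for which $g_i=g(q_i)$. Put $\chi(x)=\min(n^{1/4}x,1)$ and $\bar g_\chi=\sum_i\chi(q_i)g_i/\sum_i\chi(q_i)$, and define
$$\nu(x)=-\frac{\sqrt\Gamma\,\chi(x)\{g(x)-\bar g_\chi\}}{z\sqrt{nm_2}}.$$
Take
$$a_i=q_i+\nu(q_i),\qquad b_i=-q_i+\nu(q_i)/\Gamma,\qquad\pi_i=\theta.$$
The function $\nu$ vanishes at zero and has Lipschitz constant $O(n^{-1/4})$ on $[0,M]$. Hence $a_i\ge0\ge b_i$, and Conditions 1 and 2 hold with $(2M,2K)$.

This population has the prescribed $q$. It also has $\mu_i=\nu(q_i)$, $S=0$, $\sum_i(a_i+b_i)=0$ and $U=O(1)$. Only $O(n^{3/4})$ of the $q_i$ are below $n^{-1/4}$, so $\sum_i(\mu_i-\mu_i^\dagger)^2=O(n^{-1/4})$. Now (11) proves (ii).

*Corollary 1.* The corrected test rejects only if $\varphi_1$ does, so we may again assume (8). Lemma 1(b) then gives $\mathcal E(|\zeta|)=\mathcal E(q)+o(1)$ for every assignment. The correction raises the right side of (10) by $\{\mathcal E(q)+\epsilon\}/\{n\phi(z)\}+o(1/n)$. Repeating Steps 2 and 3 bounds the rejection probability by $\alpha-\epsilon/n+o(1/n)$. ∎

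### B.2 Proposition 2

The test rejects when the statistic $T$ with $\omega=1$ is at least $z\{n/(n-1+z^2)\}^{1/2}=z+O(1/n)$. Apply Lemma 4 with $\mu=0$ and $\gamma=-(\Gamma-1)\rho(q)/\sqrt{\Gamma n}$. ∎

### B.3 Proposition 3

Let $\varepsilon=n^{-3}$. Take $(a_1,b_1)=(1,\,-1-2(n-1)\varepsilon)$, and $(a_i,b_i)=(1+\varepsilon,\,-1+\varepsilon)$ for $i\ge2$. Then $\sum_i(a_i+b_i)=0$.

Let $B\sim\text{Binomial}(n,1/2)$ count the positive $\zeta_i$. At $\Gamma=1$, sign changes leave $\hat V$ fixed. They order $T^*$ first by the number of plus signs, because all magnitudes are within $2n^{-2}$ of one. The test rejects when $\operatorname{pr}(T^*>T\mid\text{data})\le\alpha$.

Suppose $k$ satisfies $\operatorname{pr}(B>k)\le\alpha$. The test then rejects if $B>k$. It also rejects if $B=k$ and $\zeta_1>0$, since in that case the positive differences have the $k$ largest magnitudes. Thus
$$E(\varphi_1)\ge\operatorname{pr}(B>k)+(k/n)\operatorname{pr}(B=k).$$

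Put $y=(n-1+z\sqrt n)/2$. The sequence $z\sqrt n/2$ diverges with increments tending to zero. So for infinitely many even $n$ there is an integer $k$ with $0.1<k-y<0.2$. The continuity-corrected Normal approximation to the symmetric binomial has error $O(1/n)$, and gives
$$\operatorname{pr}(B>k)=\alpha-\frac{2(k-y)\phi(z)}{\sqrt n}+O(1/n),\qquad\operatorname{pr}(B=k)\sim\frac{2\phi(z)}{\sqrt n}.$$
Hence $\operatorname{pr}(B>k)\le\alpha$ for large such $n$, and $E(\varphi_1)\ge\alpha+\{0.6-o(1)\}\phi(z)/\sqrt n$. ∎

### B.4 Proposition 4

*(i)* We have $d\ge W/n\ge\omega U/n$ and $U=O(n)$. Over this range of $U$,
$$C\sqrt U-c\,\omega U=O\{\min(\sqrt n,1/\omega)\}.$$
Insert this in (7). For $\Gamma=1$, use the version of (7) with $W$, together with $C\sqrt W-cW=O(1)$.

*(ii)* Let the covariate be $x_i=1$ for $i\le n/2$ and $x_i=-1$ otherwise. For $0<\varepsilon\le1/2$, take
$$q_i=1+2i/n,\qquad a_i=q_i+\varepsilon x_i,\qquad b_i=-q_i+\varepsilon x_i/\Gamma,\qquad \pi_i=\theta.$$
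This population lies in $\mathcal P_n(4,2)$, with $\sum_i(a_i+b_i)=0$, $\mu=\varepsilon x$, $S=0$ and $U=n\varepsilon^2$.

For $Q=(1,x)$, and for pairs of pairs matched on $x$, the leverages are constant and $x$ lies in the column space of $Q$. So $A_Q\mu=0$. It follows that $W=\omega n\varepsilon^2$ and $R=\omega\Gamma\varepsilon\sum_ix_iq_i^2\le0$.

Moreover $m_3/m_2\to30/13$, and
$$n^{-1}\sum_ix_i(q_i^2-q_im_3/m_2)\to-11/13.$$
Hence $\delta\ge c\varepsilon/\sqrt n$ when $\Gamma>1$. By (6) and Lemma 5, with high probability
$$\hat c\le z-(\gamma+\delta)(2z^2+1)/6+C(\varepsilon^2/\sqrt n+\log n/n).$$
Applying Lemma 4 at this nonrandom upper bound gives
$$E(\varphi_\omega)\ge\alpha+\frac{c\,\varepsilon}{\sqrt n}-C\varepsilon^2\Big(\omega+\frac1{\sqrt n}\Big)-\frac{C\log n}n.$$
Choose $\varepsilon=\varepsilon_0/(1+\omega\sqrt n)$. The two middle terms sum to $(c\varepsilon_0-C\varepsilon_0^2)/(\sqrt n+n\omega)$, and the numerator is positive for a small fixed $\varepsilon_0$.

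*(iii)* By (6), $\hat c=z+o(1)$. The concentration bounds in the proof of Lemma 4 do not involve $S$, and give $\hat V/(V+W)\to1$ in probability. The Berry–Esseen theorem for $\sum_ie_i$ then yields, uniformly in $\omega$,
$$E(\varphi_\omega)=\bar\Phi\{z\sqrt{1+W/V}+S/\sqrt V\}+o(1).$$
Only $W$ depends on $\omega$, and it differs from its value at $\omega=0$ by $O(n\omega)$. ∎

## References

Abadie, A. and Imbens, G. W. (2008). Estimation of the conditional variance in paired experiments. *Annales d'Économie et de Statistique*, 91/92, 175–187.

Albers, W., Bickel, P. J. and van Zwet, W. R. (1976). Asymptotic expansions for the power of distribution free tests in the one-sample problem. *Annals of Statistics*, 4, 108–156.

Bickel, P. J., Götze, F. and van Zwet, W. R. (1986). The Edgeworth expansion for U-statistics of degree two. *Annals of Statistics*, 14, 1463–1484.

Chung, E. and Romano, J. P. (2013). Exact and asymptotically robust permutation tests. *Annals of Statistics*, 41, 484–507.

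Cohen, P. L. and Fogarty, C. B. (2022). Gaussian prepivoting for finite population causal inference. *Journal of the Royal Statistical Society B*, 84, 295–320.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

Fogarty, C. B. (2018). On mitigating the analytical limitations of finely stratified experiments. *Journal of the Royal Statistical Society B*, 80, 1035–1056.

Fogarty, C. B. (2020). Studentized sensitivity analysis for the sample average treatment effect in paired observational studies. *Journal of the American Statistical Association*, 115, 1518–1530.

Fogarty, C. B., Lee, K., Kelz, R. R. and Keele, L. J. (2021). Biased encouragements and heterogeneous effects in an instrumental variable study of emergency general surgical outcomes. *Journal of the American Statistical Association*, 116, 1625–1636.

Hall, P. (1992). *The Bootstrap and Edgeworth Expansion*. Springer.

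Imbens, G. and Menzel, K. (2021). A causal bootstrap. *Annals of Statistics*, 49, 1460–1488.

Rosenbaum, P. R. (1987). Sensitivity analysis for certain permutation inferences in matched observational studies. *Biometrika*, 74, 13–26.

Shi, L. and Ding, P. (2022). Berry–Esseen bounds for design-based causal inference with possibly diverging treatment levels and varying group sizes. arXiv:2209.12345.

Sudijono, T., Dobriban, E. and Tchetgen Tchetgen, E. (2026). On the validity of Fisher randomization tests under the weak null. arXiv:2611.24821.

Wu, J. and Ding, P. (2021). Randomization tests for weak null hypotheses in randomized experiments. *Journal of the American Statistical Association*, 116, 1898–1913.

Yu, H., Zhu, K. and Liu, H. (2024). Sharp variance estimator and causal bootstrap in stratified randomized experiments. arXiv:2401.16667.
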